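# Learning Minimal Chordal I-maps with Tests of Bounded Order: Three Hubs but Not Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal chordal I-map of an undirected dependency model can be learned without first learning the underlying graph. We ask when this can be done with independence tests of bounded order, and answer the question for every class of graphs closed under edge deletion. Bounded order suffices if and only if every sufficiently well connected region has at most three *hubs*, i.e., variables that no small conditioning set can detach from it. Whenever the condition holds, a single algorithm finds a minimal chordal I-map in polynomial time. This includes models for which neither the treewidth nor the order needed to learn the graph is bounded. In contrast, a planar graph with $n$ nodes, only four of which have degree greater than four, may require tests of order $\sqrt{n-4}$.

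## 1 INTRODUCTION

Inference in a Markov network is usually carried out on a chordal graph containing the network. For this reason de Campos and Huete (1997) proposed to learn the chordal graph directly. Their algorithm performs conditional independence tests of increasing *order* (the size of the conditioning set), completes the separating sets that it discovers, and returns a minimal chordal I-map. Since tests become less reliable as their order grows, it is natural to ask what order this task really requires.

For learning the network itself the answer is known. Korhonen, Fomin and Parviainen (2024) proved that the necessary and sufficient order is $\kappa$, the largest number of internally disjoint chains of length at least two joining a pair of nodes. They also showed that a tree decomposition of minimum width can be learned with tests of order at most the treewidth. Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) had given statistical results for bounded treewidth. To our knowledge, bounded $\kappa$ and bounded treewidth are the only general conditions known to make low order tests sufficient, and no necessary condition has been given for minimal chordal I-maps.

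The objective of this work is to locate the boundary. An example shows where it lies. Take a $k\times k$ grid and, for three of its sides, add a node adjacent to the whole side. Both $\kappa$ and the treewidth are at least $k$. Nevertheless, we shall see that a minimal chordal I-map can be learned, and its minimality guaranteed, with tests whose order does not depend on $k$. If the fourth side also receives a node, order $k$ becomes necessary. Our main result, Theorem 6, says that for classes closed under edge deletion a crossing of this kind between four nodes is the only obstruction.

Section 2 introduces the basic concepts and describes the chordal graphs that tests of a given order can certify. Section 3 develops the learning algorithm. Section 4 proves the lower bounds and the characterization. Section 5 discusses the limitations of the results and some open questions.

## 2 PRELIMINARIES

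We consider dependency models isomorphic to a hidden undirected graph $G$ on a set $U$ of $n$ nodes. Thus $I(X,Y|Z)$ holds exactly when $Z$ separates $X$ from $Y$ in $G$. A test returns the truth value of such a statement without error, and its order is $|Z|$.

Chains have no repeated nodes. A *link* is a chain with at least one interior node, and links are called *disjoint* when their interiors are pairwise disjoint. We write $\kappa_G(u,v)$ for the maximum number of disjoint $u$–$v$ links, and $\kappa(G)$ for its maximum over all pairs. By Menger's theorem, $\kappa_G(u,v)$ is the least size of a set separating $u$ from $v$ in $G-uv$. Two sets of nodes *touch* in a graph if they intersect or are joined by an edge.

### 2.1 MINIMAL CHORDAL I-MAPS

A graph is *chordal* if it has no chordless cycle of length at least four. The chordal I-maps of the model are the chordal graphs on $U$ containing $G$, also called *triangulations* of $G$. Minimality refers to inclusion. An edge $e$ of a chordal graph $H$ is *removable* if $H-e$ is chordal. We use three classical properties.

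**(P1)** Two non-adjacent nodes of a chordal graph are separated by a complete set (Dirac 1961). This is the clique-separability axiom used by de Campos and Huete.

**(P2)** The union of two chordal graphs is chordal if their common nodes form a complete set in both.

**(P3)** A triangulation $H$ of $G$ is minimal if and only if all its removable edges belong to $G$ (Rose, Tarjan and Lueker 1976).

We say that $G$ *ties* $u$ and $v$ in a graph $H$ if $G$ has two $u$–$v$ links whose interiors do not touch in $H$. The next proposition is a convenient form of standard facts on minimal triangulations (see Parra and Scheffler 1997).

**Proposition 1** *(a) If $G$ ties $u$ and $v$ in $H_0$, then every chordal graph $H$ with $G-uv\subseteq H\subseteq H_0$ contains $uv$.*

*(b) If $H$ is a minimal triangulation of $G$ and $uv$ is an edge of $H$ but not of $G$, then $G$ ties $u$ and $v$ in $H$.*

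**Proof.** (a) Otherwise (P1) gives a complete set separating $u$ from $v$ in $H$. It meets the interiors of both links, so these touch in $H_0$.

(b) By (P3), $H-uv$ has a chordless cycle of length at least four. Its only chord in $H$ is $uv$, so it has the form $u,x,v,y$. Let $S$ be a complete set separating $x$ from $y$ in $H$. Then $u,v\in S$. Let $C$ be the component of $H-S$ containing $x$.

Suppose that no $u$–$v$ link of $G$ has its interior in $C$. Let $C'$ be the union of the components of $G[C]$ that contain a neighbour of $u$ in $G$, and let $C''=C\setminus C'$. Then $G$ has no edge between $C'$ and $C''\cup\{v\}$, nor between $C''$ and $u$. Hence
$$(H-C)\ \cup\ H[C'\cup(S\setminus\{v\})]\ \cup\ H[C''\cup(S\setminus\{u\})]$$
contains $G$. This graph is chordal by (P2) and lacks $xu$ or $xv$, contradicting minimality. So some $u$–$v$ link of $G$ has its interior in $C$. The same holds for the component containing $y$, and the two components do not touch. □

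### 2.2 WHAT LOW ORDER TESTS DETERMINE

Two graphs on $U$ are *$k$-equivalent* if they agree on all tests of order at most $k$. Let $G^k$ be the graph joining two nodes when no set of at most $k$ other nodes separates them in $G$, as in Korhonen et al. (2024). For $|Z|\le k$, each edge of $G^k-Z$ has both ends in one component of $G-Z$. Therefore $G^k$ is $k$-equivalent to $G$, as is every graph between $G$ and $G^k$. Moreover, $G^k$ contains every graph $k$-equivalent to $G$.

**Definition 1** *The number $\operatorname{ord}(G)$ is the least $k$ for which the graphs $k$-equivalent to $G$ have a common minimal triangulation.*

We require learning algorithms to be correct for every hidden graph. If such an algorithm uses only tests of order at most $k$ on $G$, it behaves identically on all $k$-equivalent graphs, so $k\ge\operatorname{ord}(G)$. Conversely, exhaustive search for $k=0,1,\dots$ attains this value.

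**Proposition 2** *A graph $H$ is a minimal triangulation of every graph $k$-equivalent to $G$ if and only if it is a minimal triangulation of $F=G^k$ and every removable edge $uv$ of $H$ satisfies $\kappa_F(u,v)\le k$.*

**Proof.** The first condition is necessary because $F$ is $k$-equivalent to $G$. If a removable edge $uv$ has $\kappa_F(u,v)>k$, then $F-uv$ is also $k$-equivalent to $G$, and $H-uv$ triangulates it. So the second condition is necessary too.

Assume both conditions, and let $G'$ be $k$-equivalent to $G$. Then $G'\subseteq F\subseteq H$. A removable edge $uv$ of $H$ belongs to $F$, and some set of at most $k$ nodes separates $u$ from $v$ in $F-uv$. If $uv$ were not in $G'$, this set would separate $u$ from $v$ in $G'$ but not in $F$. Hence $uv$ is in $G'$, and (P3) applies. □

The edges of $G^k$ whose ends are highly connected are thus the ones that the tests leave undecided. We need not decide them, provided that we can make them all indispensable for chordality. Whether this is possible will depend on the following parameter.

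**Definition 2** *A set $W\subseteq U$ is* $r$-solid *if, for every $Z\subseteq U$ with $|Z|\le r$, some component of $G-Z$ contains more than half of $W$. A node $x$ is an* $r$-hub *of $W$ if it belongs to that component for every such $Z$ not containing $x$. We denote by $h(G)$ the least $r\ge1$ such that no $r$-solid set has four $r$-hubs.*

Solid sets are essentially the linked sets of Reed (1997). A hub is a variable that remains dependent on most of $W$ whichever $r$ other variables are observed. Both notions become stronger as $r$ grows. So $h(G)\le r$ holds exactly when no $r$-solid set has four $r$-hubs, and this property is shared by $r$-equivalent graphs.

There are three simple upper bounds.

- $h(G)\le\operatorname{tw}(G)+1$, where tw denotes treewidth. For any $W$, some bag of an optimal tree decomposition leaves no component with more than half of $W$.
- $h(G)\le\kappa(G)+1$. Suppose that $x,y$ are $(\kappa(G)+1)$-hubs of $W$, and let $Z$ separate them in $G-xy$, with $|Z|\le\kappa(G)$. The component of $x$ in $G-Z-y$ and that of $y$ in $G-Z-x$ are disjoint, yet each contains more than half of $W$.
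- $h(G)\le d$ if at most three nodes have degree greater than $d\ge1$. A $d$-hub $x$ of degree at most $d$ can be isolated, which forces $W=\{x\}$, and this set is not $d$-solid.

### 2.3 TWO STRUCTURAL RESULTS

A *tree decomposition* assigns a *bag* $\beta(t)\subseteq U$ to each vertex $t$ of a rooted tree. Every edge must lie in a bag, and the bags containing any given node must form a non-empty subtree. The intersections of adjacent bags are the *adhesion sets*.

Let $\sigma(t)$ be the intersection of $\beta(t)$ with its parent bag, taken to be empty at the root. Let $\alpha(t)$ be the union of the bags of $t$ and its descendants, minus $\sigma(t)$. All neighbours of $\alpha(t)$ outside $\alpha(t)$ lie in $\sigma(t)$. The decomposition is *compact* if, whenever $\sigma(t)\neq\emptyset$, the set $\alpha(t)$ is connected and each node of $\sigma(t)$ has a neighbour in it. In that case any two nodes of $\sigma(t)$ are joined by a link with interior in $\alpha(t)$.

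A *separation* of $G$ is a pair $(A,B)$ of edge-disjoint subgraphs with union $G$. Its *order* is $|V(A\cap B)|$.

**Theorem 1 (Cygan et al. 2021, Theorem 1.2)** *Given a graph and $r\ge1$, one can compute in time $2^{O(r\log r)}n^{O(1)}$ a compact tree decomposition with the following properties. Every adhesion set has at most $r$ nodes. For every bag $W$ and every separation $(A,B)$ of order at most $r$, either $|V(A)\cap W|\le r$ or $|V(B)\cap W|\le r$.*

A *tangle of order $\theta$* in $G$ is a set $\mathcal T$ of separations of order less than $\theta$ such that:

- it contains $(A,B)$ or $(B,A)$ for every separation of order less than $\theta$;
- $A_1\cup A_2\cup A_3\ne G$ for any three members $(A_i,B_i)$;
- $V(A)\ne V(G)$ for every member $(A,B)$.

A set $R$ of nodes is *free* if no $(A,B)\in\mathcal T$ of order less than $|R|$ has $R\subseteq V(A)$.

**Theorem 2 (Marx, Seymour and Wollan 2017, statement 1.2)** *For every $p\ge1$ there is a number $\theta(p)$ with the following property. Let $R$ be a set of $p$ nodes that is free for a tangle of order at least $\theta(p)$. Then the graph has a $p\times p$ grid minor in which the branch set of each node $(i,1)$, $1\le i\le p$, contains a member of $R$.*

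## 3 LEARNING MINIMAL CHORDAL I-MAPS WITH AT MOST THREE HUBS

In this section we construct a triangulation of $F=G^k$ satisfying Proposition 2. We first build a coarse triangulation $H_0$ in which $F$ ties every highly connected pair. By Proposition 1(a), such pairs survive as non-removable edges however $H_0$ is thinned out. Unlike the algorithm of de Campos and Huete, ours may complete separators far larger than any set on which it has conditioned.

For $r\ge1$ put
$$D=r^2+3r,\qquad K=6^{2D^2+1},\qquad f(r)=K+r .$$
For a set $X$ of nodes, an *$X$-link* is a link with both ends in $X$ and no interior node in $X$. The algorithm is displayed in Figures 1 and 2.

```
1  For k = 1, 2, ... do {
2    perform all tests I(x,y|Z) with |Z| ≤ k, and let F = G^k.
3    For r = 1, ..., k do {
4      H = Triangulate(F,r).
5      If (H ≠ fail and κ_F(u,v) ≤ k for every removable
6          edge uv of H) output H and stop. } }
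```

Figure 1: Algorithm for Learning a Minimal Chordal I-map

```
Triangulate(F,r)
1  Compute the tree decomposition of F given by Theorem 1.
2  For each vertex t of the tree do {
3    J_t = F[β(t)] with σ(c) made complete for each child c of t.
4    X_t = the nodes of degree greater than D in J_t.
5    If |X_t| > 3 return fail.
6    J = J_t − (σ(t) \ X_t).
7    P_t = the pairs in X_t joined by K disjoint X_t-links of J.
8    find two X_t-links of J for each pair in P_t, so that no two
       of all these interiors touch in J (Proposition 4).
9    A_t = the union of the interiors of the first links.
10   B_t = the union of the interiors of the second links. }
11 H_0 = the graph joining any two nodes that share a bag,
     except the pairs in A_t × B_t, for every t.
12 H = H_0.
13 While H has a removable edge not in F, delete one such edge.
14 Return H.
```

Figure 2: Triangulation Procedure

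Line 8 is justified by two propositions. The first shows that three terminals, unlike four, do not obstruct one another. A result of this type also appears in Section 6.2 of *Weighted Treewidth on Minor-Free Graphs* (2026). We include a short proof of the form that we need.

**Proposition 3** *Let $X$ be a set of at most three nodes of a graph $J$, and let $\mathcal P$ be a set of pairs in $X$, each joined by $3m$ disjoint $X$-links. Then one can find in polynomial time a family of disjoint $X$-links containing $m$ links for each pair in $\mathcal P$.*

**Proof.** Adding isolated nodes if necessary, let $X=\{x_1,x_2,x_3\}$. Delete the edges inside $X$ and split each $x_i$ into a set $L_i$ of leaves, one for each incident edge. Disjoint $X$-links now correspond to node-disjoint chains between different sets $L_i$.

If $|\mathcal P|=3$, let $\mathcal Q$ be a family of $3m$ node-disjoint $L_2$–$L_3$ chains. Otherwise, name the nodes so that $x_1$ belongs to every pair of $\mathcal P$, and let $\mathcal Q=\emptyset$. We maintain an initially empty family $\mathcal R$ of chains from $L_1$ to $L_2\cup L_3$, keeping the chains of $\mathcal R\cup\mathcal Q$ node-disjoint.

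Suppose that $|\mathcal R|<2m$ and $\{x_1,x_j\}\in\mathcal P$. Let $Y$ consist of $L_j$, all nodes on chains of $\mathcal Q$, and the last nodes of the chains of $\mathcal R$. Each chain of $\mathcal R$ meets $Y$ only in its last node. Since $L_j\subseteq Y$, there are $3m>|\mathcal R|$ node-disjoint $L_1$–$Y$ chains. The augmenting form of Menger's theorem (Diestel 2017, Section 3.3) then gives $|\mathcal R|+1$ node-disjoint $L_1$–$Y$ chains that meet $Y$ only in their last nodes, and whose last nodes include the old ones. Replace $\mathcal R$ by this family.

If the new last node lies on a chain $Q\in\mathcal Q$, continue along $Q$ to its end in $L_j$ and remove $Q$ from $\mathcal Q$. Otherwise the new last node already lies in $L_j$. In either case $\mathcal R$ gains an end in $L_j$ and keeps all its old ends in $L_2\cup L_3$, while $\mathcal Q$ loses at most one chain.

Do this $m$ times for each $j$ with $\{x_1,x_j\}\in\mathcal P$. If $|\mathcal P|=3$, at least $m$ chains of $\mathcal Q$ remain. □

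The second proposition keeps the links apart. Its proof combines Proposition 3 with the contraction argument used by Hendrey, Norin, Steiner and Turcotte (2023) for a single pair of terminal sets (see also Gartland, Korhonen and Lokshtanov 2023).

**Proposition 4** *Let $|X|\le3$, let $J-X$ have maximum degree at most $D$, and let $\mathcal P$ be a set of pairs in $X$, each joined by $6^{2D^2+1}$ disjoint $X$-links. Then one can find, in time polynomial in $D$ and the size of $J$, two $X$-links for each pair in $\mathcal P$ such that no two of all these interiors touch in $J$.*

**Proof.** Colour the edges of $J-X$ with colours $1,\dots,q=2D^2$ so that two edges of the same colour neither share a node nor are joined by an edge. This can be done greedily, since each edge conflicts with at most $2D(D-1)$ others.

Put $m_i=2\cdot6^{q-i}$. For $i=0,\dots,q$ we construct a family $\mathcal F_i$ of disjoint $X$-links, with $m_i$ links for each pair in $\mathcal P$, such that

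$(*)$ every edge of colour at most $i$ whose ends both lie on links of $\mathcal F_i$ is an edge of one of these links.

Proposition 3 gives $\mathcal F_0$, and $\mathcal F_q$ will be the required family.

Given $\mathcal F_{i-1}$, let $E_i$ consist of the edges of colour $i$ that have both ends on its links but belong to none of them. Let $J'$ be the union of $X$, the links and $E_i$. Obtain $J''$ from $J'$ by contracting the matching $E_i$.

Each node of $J''-X$ lies on the images of at most two links. So, for any pair in $\mathcal P$, at least $m_{i-1}/2=3m_i$ nodes outside $X$ are needed to meet all its $X$-links in $J''$. By Menger's theorem and Proposition 3, $J''$ has a family of disjoint $X$-links with $m_i$ links for each pair. Lift these to $J'$, inserting a contracted edge whenever a link enters and leaves through different ends of it. This defines $\mathcal F_i$.

To check $(*)$, let $uv$ have colour at most $i$ and both ends on links of $\mathcal F_i$. If $uv\in E_i$, both ends can be used only if the edge was inserted. Otherwise $uv$ belongs to a link of $\mathcal F_{i-1}$, by $(*)$ for $i-1$ or by the definition of $E_i$. No edge joins two distinct edges of $E_i$, so one end, say $u$, is not incident with $E_i$. Then $u$ has degree two in $J'$, and the link of $\mathcal F_i$ passing through $u$ uses $uv$. □

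We can now analyse the triangulation procedure. The passage to a single bag in step 3 below also follows an idea of Hendrey et al. (2023).

**Proposition 5** *If $h(F)\le r$, then Triangulate$(F,r)$ does not fail. Whenever it does not fail, it returns a minimal triangulation of $F$ in which every removable edge $uv$ satisfies $\kappa_F(u,v)\le f(r)$.*

**Proof.** 1.- *If $X_t\neq\emptyset$, then $W=\beta(t)$ is $r$-solid and every node of $X_t$ is an $r$-hub of $W$.* This implies the first assertion.

We have $|W|>D\ge4r$. Let $|Z|\le r$, and let $C_1,\dots,C_s$ be the components of $F-Z$. Take the first $i$ such that $Z\cup C_1\cup\dots\cup C_i$ contains more than $r$ nodes of $W$. By Theorem 1, $Z\cup C_{i+1}\cup\dots\cup C_s$ contains at most $r$ nodes of $W$. So does $Z\cup C_1\cup\dots\cup C_{i-1}$. Hence $C_i$ contains all but at most $2r$ nodes of $W$, and $W$ is $r$-solid.

Let $x\in X_t\setminus Z$. For each neighbour $y$ of $x$ in $J_t$ choose an $x$–$y$ chain of $F$: either the edge $xy$, or a link through $\alpha(c)$ for a child $c$ with $x,y\in\sigma(c)$. A node of $W\setminus\{x\}$ lies on at most one of these chains, and a node of any $\alpha(c)$ on at most $r$. Thus at least $D+1-r^2>2r$ of them avoid $Z$. The component of $x$ in $F-Z$ therefore contains more than $2r$ nodes of $W$, so it is $C_i$.

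2.- *If the procedure does not fail, $H_0$ is a triangulation of $F$.*

Let $a\in A_t$ and $b\in B_t$. These nodes are distinct, lie outside $\sigma(t)$, and are not adjacent in $J_t$. So they are not adjacent in $F$, and no adhesion set at $t$ contains both. Consequently $\beta(t)$ is the only bag containing both.

It follows that $F\subseteq H_0$, that all adhesion sets are complete in $H_0$, and that $H_0[\beta(t)]$ is the union of the complete graphs on $\beta(t)\setminus A_t$ and $\beta(t)\setminus B_t$. Repeated use of (P2) shows that $H_0$ is chordal.

3.- *If $\kappa_F(u,v)>f(r)$, then $F$ ties $u$ and $v$ in $H_0$.*

Take $K+r+1$ disjoint $u$–$v$ links. The bags meeting the interior of a link form a subtree. If two of these subtrees are disjoint, the corresponding interiors do not touch in $H_0$, and we are done. Otherwise, by the Helly property of subtrees, some bag $\beta(t)$ meets all the interiors.

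Suppose that $u\notin\beta(t)$. Every chain from $u$ to $\beta(t)$ meets the adhesion set at $t$ in the direction of the bags containing $u$. This set has at most $r$ nodes and would meet all $K+r+1$ interiors, which is impossible. So $u\in\beta(t)$, and likewise $v\in\beta(t)$.

At least $K+1$ of the interiors avoid $\sigma(t)$. They are connected and meet $\beta(t)$, so they lie in $\alpha(t)$. On such a link, each maximal segment outside $\beta(t)$ lies in $\alpha(c)$ for a single child $c$, and is preceded and followed by nodes of $\sigma(c)$. Omitting these segments gives $K+1$ disjoint $u$–$v$ links of $J_t$ whose interiors avoid $\sigma(t)$. Since $K>D$, we have $u,v\in X_t$. At most one of the links passes through a third node of $X_t$. Therefore $\{u,v\}\in P_t$.

So $J_t$ has a $u$–$v$ link with interior in $A_t$. Each of its edges not in $F$ lies in a set $\sigma(c)$ that meets $A_t$, and can be replaced by a link through $\alpha(c)$. The resulting walk does not use the edge $uv$. Hence it contains a $u$–$v$ link of $F$ with interior in
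$$A^*=A_t\cup\bigcup\{\alpha(c): c\text{ a child of }t,\ \sigma(c)\cap A_t\ne\emptyset\}.$$
Similarly, there is one with interior in the analogous set $B^*$.

Both sets lie in $\alpha(t)$, and no $\sigma(c)$ meets both $A_t$ and $B_t$. Thus the only bag meeting both $A^*$ and $B^*$ is $\beta(t)$, which meets them in $A_t$ and $B_t$. By the definition of $H_0$, the sets $A^*$ and $B^*$ do not touch in $H_0$.

4.- By step 2 and (P3), the output $H$ is a minimal triangulation of $F$. If $uv$ is removable, then $H-uv$ is a chordal graph between $F-uv$ and $H_0$. Step 3 and Proposition 1(a) give $\kappa_F(u,v)\le f(r)$. □

The next theorem establishes the correctness and the cost of the algorithm.

**Theorem 3** *For every hidden graph $G$, the algorithm in Figure 1 returns a minimal chordal I-map. It stops at some $k\le f(h(G))$, using tests of order at most $k$ and time $n^{O(k)}$. In particular,*
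$$\operatorname{ord}(G)\le f(h(G))=2^{O(h(G)^4)}.$$

**Proof.** Any output is correct by Propositions 5 and 2. Let $r=h(G)$, and note that $r\le n$, since no set is $n$-solid. Suppose that the algorithm reaches $k=\min\{f(r),n\}$. As $k\ge r$, the graph $F=G^k$ is $r$-equivalent to $G$, so $h(F)\le r$. By Proposition 5, and because $\kappa(F)<n$, the graph returned by Triangulate$(F,r)$ is accepted. Each round uses $n^{O(k)}$ tests, and each call of the procedure takes time $2^{O(k\log k)}n^{O(1)}$ with $k\le n$. □

The algorithm is given neither $h(G)$ nor any other information about the hidden graph.

## 4 MODELS WITH FOUR HUBS

We now show that the number three cannot be increased. The obstruction consists of two highly connected pairs that cannot both be tied.

**Definition 3** *Four distinct nodes $a,b,c,d$ form a* $k$-cross *in $G$, for $k\ge1$, if $ac$ and $bd$ are not edges, $\kappa_G(a,c)\ge k$, $\kappa_G(b,d)\ge k$, and every $a$–$c$ chain meets every $b$–$d$ chain.*

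The last condition holds whenever $G$ can be drawn without crossings in a disc, with $a,b,c,d$ on the boundary in this order.

**Theorem 4** *If $a,b,c,d$ form a $k$-cross in $G$, then $G+ac$ and $G+bd$ are $(k-1)$-equivalent to $G$ and have no common minimal triangulation. Hence $\operatorname{ord}(G)\ge k$.*

**Proof.** Both graphs lie between $G$ and $G^{k-1}$, which gives the equivalence. Suppose that $H$ is a minimal triangulation of both. By (P3), its removable edges belong to both graphs and hence to $G$. So $H$ is a minimal triangulation of $G$ containing $ac$ and $bd$.

By Proposition 1(b), $G$ has two $a$–$c$ links whose interiors $P_1,P_2$ do not touch in $H$, and two $b$–$d$ links whose interiors $Q_1,Q_2$ do not touch in $H$. However, each $P_i$ touches each $Q_j$. Indeed, the corresponding links share a node. Either it is interior to both, or it is interior to one and, being an end of the other, adjacent to the other's interior.

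Consider a join tree of $H$, i.e., a tree decomposition whose bags are its maximal complete sets. The bags meeting a connected set form a subtree, and two connected sets touch exactly when their subtrees intersect. The subtrees of $P_1$ and $P_2$ are disjoint, so some edge of the tree separates them. The subtrees of $Q_1$ and $Q_2$ meet both sides and hence both contain that edge. Thus $Q_1$ touches $Q_2$, a contradiction. □

For example, let $\Gamma_k$, $k\ge4$, be the $k\times k$ grid with four extra nodes $a,b,c,d$, adjacent to the top, right, bottom and left sides respectively. These nodes form a $k$-cross. Since $\kappa(\Gamma_k)=k$, Theorem 4 and Proposition 2 give
$$\operatorname{ord}(\Gamma_k)=k=\sqrt{n-4}.$$
On the other hand, $\Gamma_k-d$ has at most three nodes of degree greater than four, so
$$\operatorname{ord}(\Gamma_k-d)\le f(4)\quad\text{for all }k.$$
Both $\Gamma_k+ac$ and $\Gamma_k+bd$ are planar, so the lower bound persists when the hidden graph is promised to be planar. Even a randomized algorithm restricted to orders below $k$ fails on one of these two graphs with probability at least $1/2$.

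It remains to show that four hubs of a sufficiently solid set always give rise to a cross in a subgraph.

**Theorem 5** *For every $k\ge1$ there is a number $g(k)$ such that, if $h(G)>g(k)$, some graph obtained from $G$ by deleting edges has a $k$-cross.*

**Proof.** Put $p=16k$, $\theta=\max\{\theta(p),2p\}$ and $g(k)=3\theta+4$. Let $W$ be a $g(k)$-solid set with a set $X$ of four $g(k)$-hubs, and let $G_1=G-X$.

1.- *A tangle.* For $Z\subseteq V(G_1)$ with $|Z|\le3\theta$, let $C(Z)$ be the component of $G_1-Z$ containing more than half of $W$. If $Z\subseteq Z'$, then $C(Z')\subseteq C(Z)$. For a separation $(A,B)$ of $G_1$ of order less than $\theta$, the set $C(V(A\cap B))$ avoids exactly one of $V(A)$ and $V(B)$. Put $(A,B)$ in $\mathcal T$ when it avoids $V(A)$.

For three members $(A_i,B_i)$ with $Z_i=V(A_i\cap B_i)$, the non-empty set $C(Z_1\cup Z_2\cup Z_3)$ avoids every $V(A_i)$. So $\mathcal T$ is a tangle of order $\theta$.

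2.- *If $R$ is free, $|R|<p$ and $x\in X$, then $R\cup\{y\}$ is free for some neighbour $y\notin R\cup X$ of $x$.* This is the matroid argument of Robertson and Seymour (1991).

Let $\mathcal S$ consist of the members $(A,B)$ of $\mathcal T$ of order at most $|R|$ with $R\subseteq V(A)$. It is not empty, since we may take $B=G_1$ and let $A$ be the edgeless graph on $R$.

Let $(A,B),(A',B')\in\mathcal S$. The orders of $(A\cap A',B\cup B')$ and $(A\cup A',B\cap B')$ add up to at most $2|R|<\theta$. Their separators lie in $Z=V(A\cap B)\cup V(A'\cap B')$, and $C(Z)$ avoids $V(A\cup A')$. So both separations belong to $\mathcal T$. The first has order at least $|R|$ because $R$ is free, and therefore the second belongs to $\mathcal S$. Consequently some $(A_0,B_0)\in\mathcal S$ satisfies $A\subseteq A_0$ for all $(A,B)\in\mathcal S$.

If no suitable $y$ exists, all neighbours of $x$ outside $X$ lie in $V(A_0)$. Delete $V(A_0\cap B_0)\cup(X\setminus\{x\})$ from $G$. The component of $x$ is then contained in $V(A_0)\cup\{x\}$, so it avoids $C(V(A_0\cap B_0))$ and contains less than half of $W$. This contradicts the fact that $x$ is a $g(k)$-hub.

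3.- *A grid attached to the hubs.* Starting from the empty set, step 2 gives a free set $R$ of $16k$ nodes, each labelled with a hub adjacent to it, with each label used $4k$ times. Apply Theorem 2 in $G_1$. Let $z_i$ be the member of $R$ in the branch set of $(i,1)$, and give row $i$ the label of $z_i$.

Scan the rows downwards until some label has occurred $k$ times, and select those $k$ rows. Ignore that label from then on, reset the counts, and continue. Each round passes fewer than $k$ rows of each label still to be selected, so four rounds can be completed. Naming the hubs suitably, we obtain sets of rows $I_a<I_b<I_c<I_d$, each consisting of $k$ rows with the indicated label.

4.- *The cross.* Form a graph $\Lambda$ from the $p\times p$ grid as follows. Keep all horizontal edges, and keep the vertical edge from $(i,j)$ to $(i+1,j)$ only when $i+j$ is even. Attach a leaf to $(i,1)$ for each selected row $i$.

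Attach also a new leaf to $z_i$ in $G_1$ for each selected row. The enlarged graph contains $\Lambda$ as a minor, with the new leaves representing the attached leaves of $\Lambda$. As $\Lambda$ has maximum degree three, pruning the branch sets gives a subdivision of $\Lambda$ with the same attached leaves. Identify each new leaf with the hub that labels its row. The result is a subgraph $G'$ of $G$. Placing the four hubs to the left of the grid shows that $G'$ can be drawn in a disc with $a,b,c,d$ on the boundary in this order. Neither $ac$ nor $bd$ is an edge of $G'$.

For $s=1,\dots,k$, go from $a$ along the $s$-th last row of $I_a$, descend within columns $2s-1$ and $2s$, and return to $c$ along the $s$-th row of $I_c$. These routes are nested and give $k$ disjoint $a$–$c$ links. The same construction applies to $b$ and $d$. Adding the remaining nodes of $G$ as isolated nodes completes the proof. □

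Grids with terminal classes arranged in successive blocks along one side, as in step 3, also appear as the segregated grids of Protopapas, Thilikos and Wiederrecht (2025). We can now state the characterization.

**Theorem 6** *For a class $\mathcal C$ of graphs closed under edge deletion, the following statements are equivalent.*

1. *$\operatorname{ord}$ is bounded on $\mathcal C$, i.e., tests of bounded order suffice to learn a minimal chordal I-map.*
2. *For some $k$, no graph in $\mathcal C$ has a $k$-cross.*
3. *For some $r$, every $r$-solid set of every graph in $\mathcal C$ has at most three $r$-hubs.*
4. *On $\mathcal C$, the algorithm in Figure 1 uses tests of bounded order and runs in polynomial time.*

**Proof.** Theorem 4 gives $1\Rightarrow2$. Theorem 5 and closure under edge deletion give $2\Rightarrow3$. Theorem 3 gives $3\Rightarrow4$. Finally, $4\Rightarrow1$ because the algorithm is correct for every hidden graph. □

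The closure assumption cannot be omitted, because deleting edges may increase $\operatorname{ord}$. Let $G$ be a complete graph on $m\ge4$ nodes with every edge subdivided once. Then $G^2$ consists of $G$ together with the original complete graph, and is chordal. Each of its removable edges has an end of degree two, so $\operatorname{ord}(G)\le2$ by Proposition 2. Yet for large $m$ the graph $G$ contains a subdivision of $\Gamma_k$, and $h(G)$ is unbounded by Theorems 3 and 4, since $h$ cannot increase on passing to a subgraph.

## 5 CONCLUDING REMARKS

We have determined the classes of Markov networks, closed under edge deletion, whose minimal chordal I-maps can be learned with tests of bounded order. They include the classes of bounded treewidth and those of bounded $\kappa$, as well as classes where both parameters are unbounded. Two hubs of a sufficiently solid set already prevent learning the network itself with low order tests, whereas a minimal chordal I-map tolerates three. This gives a precise sense in which the direct approach proposed by de Campos and Huete is more powerful than learning first and triangulating afterwards.

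The results assume a graph-isomorphic model and error-free tests, and they are qualitative. The function $f$ is far too large for practical use, although the algorithm stops as soon as it obtains a certificate. The exponential growth of $f$ comes only from Proposition 4, and we leave open whether $\operatorname{ord}(G)$ is bounded by a polynomial in $h(G)$. We also leave open the characterization for classes closed only under deletion of nodes, the operation that corresponds to conditioning.
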